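\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\cH{\mathcal{H}}
\newcommand\cE{\mathcal{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\cA{\mathcal{A}}
\newcommand\cM{\mathcal{M}}
\newcommand\bn{\mathbf{n}}
\newcommand\be{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Finite Termination and Mirror Symmetry in Dirichlet-Neumann and
Neumann-Neumann Methods for Elliptic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Dirichlet-Neumann (DN) and Neumann-Neumann (NN) methods can be made exact
in two iterations when the subdomains are mirror images of each other. We prove
the converse, at the continuous level, for elliptic control problems with
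$H^{-1}$ regularization and constant conductivity in dimension $d\ge2$. On a
two-colored Lipschitz decomposition without cross points, with any number of
subdomains, the stationary methods can be nilpotent only if there are exactly two
mirror symmetric subdomains. This remains true with any finite-dimensional coarse
space. If the interface is smooth near at least one point, it also remains true
with varying relaxation parameters or Krylov acceleration. Under the same
assumption, and without symmetry, no coarse space of dimension $m$ gives the
stationary methods a contraction factor below $\exp(-Cm^{1/(d-1)})$, where $C$
depends on the decomposition and the regularization parameter. The exponent
$1/(d-1)$ is sharp. The results also hold for the Poisson equation if $d\ge3$.
\end{abstract}

\section{Introduction}\label{sec:1}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and
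let a control $u$ determine a state $y\in H^1_0(\Omega)$ through $-\Delta y=u$.
Given a target $\hat y\in L^2(\Omega)$ and a parameter $\nu>0$, one minimizes
\[
  J(y,u)=\frac12\|y-\hat y\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{H^{-1}(\Omega)}^2,
  \qquad \|u\|_{H^{-1}(\Omega)}=\|\nabla y\|_{L^2(\Omega)}.
\]
With this energy regularization~\cite{NS}, the optimal state solves
\begin{equation}\label{eq:opt}
  Ly:=-\Delta y+k^2y=k^2\hat y\ \text{ in }\Omega,\qquad
  y=0\ \text{ on }\partial\Omega,\qquad k:=\nu^{-1/2}.
\end{equation}
Any other constant conductivity can be absorbed into $\nu$.

Gander and Lu~\cite{GL} analyzed the Dirichlet-Neumann (DN) method~\cite{BW} and
the Neumann-Neumann (NN) method~\cite{BGLV} for~\eqref{eq:opt}. With the right
relaxation parameter, both are exact after two iterations on an interval cut at
any point, and on a square cut in the middle. That symmetry is sufficient for this
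is classical, see~\cite{QV} and~\cite[Section 2]{CGKV}. The result on the interval
raises the question of which other decompositions turn these iterations into
direct solvers. For several subdomains this has been studied on a one-dimensional
model problem~\cite{CGS1}. It is also known that domain decomposition methods can
be made exact by nonlocal transmission conditions~\cite{GK} or by optimal coarse
spaces~\cite{CGS2}. We know of no necessary condition for general geometry. The
closest result that we know belongs to potential theory. Khavinson, Putinar and
Shapiro~\cite{KPS} asked whether the Neumann-Poincar\'e operator can have finite
rank in dimension three or more, and Miyanishi~\cite{Mi} excluded this for closed
$C^{2,\alpha}$ surfaces in $\R^3$, see also~\cite{AKMP}. His argument is a Weyl
law whose constant comes from curvature, so it does not see the asymmetry of a
decomposition with flat interfaces.

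We answer the question for two-colored Lipschitz decompositions without cross
points. If such a decomposition is not mirror symmetric, then no relaxation
parameter and no finite-dimensional coarse space make either stationary method
nilpotent (Theorem~\ref{thm:1}). If, in addition, the interface is $C^\infty$ near
one point, as every polyhedral or piecewise smooth interface is, then varying
parameters and Krylov acceleration do not give a direct solver either
(Theorem~\ref{thm:2}). In that case we also obtain a lower bound, with sharp
exponent, for the contraction factor in terms of the dimension of the coarse space
(Theorem~\ref{thm:3}). In Section~\ref{sec:2} we express both methods through one
self-adjoint operator. Section~\ref{sec:3} contains the analysis of this operator
and the three theorems. Section~\ref{sec:4} gives examples and closing comments.

\section{Decompositions: symmetric vs asymmetric}\label{sec:2}

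A \emph{decomposition} consists of an open set $\Omega_1\subset\Omega$ and of
$\Omega_2:=\Omega\setminus\overline{\Omega_1}$, both nonempty and Lipschitz. They
may be disconnected, and their components are the subdomains. Strips and
inclusions in any number are thus allowed, while cross points are not. The
interface is $\Gamma:=\Omega\cap\partial\Omega_1$, and $\bn$ is its normal pointing
out of $\Omega_1$. The decomposition is \emph{mirror symmetric} if $\Omega$ is
invariant under the reflection in a hyperplane and $\Omega_1,\Omega_2$ are the
parts of $\Omega$ on the two sides of it. Since $\Omega$ is connected, there are
then exactly two subdomains.

We write the methods for the errors. All functions below solve the homogeneous
equation in their subdomains and vanish on $\partial\Omega$. The DN method imposes
on $\Gamma$
\[
  e_1^n=e_\Gamma^{n-1},\qquad \partial_\bn e_2^n=\partial_\bn e_1^n,\qquad
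  e_\Gamma^n=(1-\theta)e_\Gamma^{n-1}+\theta e_2^n,
\]
and the NN method imposes
\[
  e_1^n=e_2^n=e_\Gamma^{n-1},\quad
  \partial_\bn\psi_1^n=-\partial_\bn\psi_2^n=\partial_\bn e_1^n-\partial_\bn e_2^n,\quad
  e_\Gamma^n=e_\Gamma^{n-1}-\theta(\psi_1^n+\psi_2^n).
\]
On $V:=H^1_0(\Omega)$ we define
\[
  a_i(v,w):=\int_{\Omega_i}\nabla v\cdot\nabla w+k^2vw,\qquad
  a:=a_1+a_2,\qquad b:=a_1-a_2,
\]
and we use $a$ as inner product, with norm $\|\cdot\|$. The functions with zero
trace on $\Gamma$ form the subspace $V_0=H^1_0(\Omega_1)\oplus H^1_0(\Omega_2)$.
Its orthogonal complement
\[
  \cH=\{v\in V:\ Lv=0\text{ in }\Omega\setminus\Gamma\}
\]
is identified with the space of interface values. The orthogonal projection $P$
onto $\cH$ preserves the trace on $\Gamma$. We put $\epsilon=1$ on $\Omega_1$ and
$\epsilon=-1$ on $\Omega_2$, and note that $\epsilon V_0=V_0$.

The two Dirichlet-to-Neumann maps are represented on $\cH$ by the operators $S_i$
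with $a(S_iv,w)=a_i(v,w)$, so that $S_1+S_2=I$. Their difference $K:=S_1-S_2$ is a
self-adjoint contraction, and
\begin{equation}\label{eq:K}
  a(Kv,\phi)=b(v,\phi)\qquad\text{for all }v\in\cH,\ \phi\in V,
\end{equation}
since both sides vanish for $\phi\in V_0$. As usual~\cite{QV}, we assume that the
methods are well defined, that is, the two sides have the same trace space and
$S_1,S_2$ are boundedly invertible. One iteration then multiplies the interface
error by $I-\theta T$, where $T$ is one of
\begin{equation}\label{eq:T}
  T_{\rm DN}=S_2^{-1}=2(I-K)^{-1},\qquad
  T_{\rm NN}=S_1^{-1}+S_2^{-1}=4(I-K^2)^{-1}.
\end{equation}
For a mirror symmetric decomposition every $v\in\cH$ is even, so $K=0$. Hence
$I-\theta T=0$ for $\theta=\frac12$ (DN) and $\theta=\frac14$ (NN). The interface
values are then exact after one iteration, and the subdomain solutions after two.

\begin{remark}\label{rem:coarse}
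An additive or multiplicative correction in a coarse space of dimension $m$
replaces $I-\theta T$ by $I-\theta T+F$, where $F$ is bounded and has rank at most
$m$. We allow all such $F$, and measure their effect by the approximation numbers
$s_m(E):=\inf\{\|E-F\|:\operatorname{rank}F<m\}$.
\end{remark}

\begin{remark}\label{rem:poisson}
The proofs below also cover the Poisson equation, $k=0$, provided $d\ge3$. The
target in Theorem~\ref{thm:2} is then to be read as the right-hand side.
\end{remark}

\begin{remark}
The form $b$ is that of a sign-changing transmission problem with the critical
contrast $-1$. It is known in that context that the Fredholm property fails, and
that symmetry produces an infinite-dimensional kernel~\cite{BCC,Vi}.
Lemma~\ref{lem:weyl} below is a version of the first fact. We need more, namely
that the range is not closed, however large the kernel is. The combination of a
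reflection with uniqueness for the Cauchy problem is taken from the same
field~\cite{Ng}. Moving a point source towards a boundary, as in
Lemma~\ref{lem:range}, is an idea of Isakov~\cite{Is}.
\end{remark}

\section{Termination Analysis of the DN and NN methods}\label{sec:3}

We first derive two properties of $K$ that hold for every Lipschitz interface. We
then treat interfaces that contain a smooth curved piece, and finally those that
contain a flat piece. A \emph{solution} always means a solution of $Lw=0$.

\begin{lemma}\label{lem:weyl}
Let $\Gamma$ have a tangent plane at $z$, as it does almost everywhere. There is a
bounded family $v_\rho\in\cH$ such that, as $\rho\to0$,
\begin{enumerate}
\item[(i)] $Kv_\rho\to0$, and $v_\rho\to0$ in $H^1$ outside every neighborhood of $z$;
\item[(ii)] $\liminf\|\nabla v_\rho\|_{L^2(X)}>0$ for every measurable
$X\subset\Omega$ with positive density at $z$.
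\end{enumerate}
In particular $v_\rho$ tends to zero weakly but not strongly, and $0$ is in the
essential spectrum of $K$.
\end{lemma}

\begin{proof}
Choose coordinates $x=(x',x_d)$ with $z=0$ such that
$\epsilon(\rho x)\to\operatorname{sign}x_d$ for $x_d\ne0$. Let
\[
  \varphi(x)=\frac{1+|x_d|}{\big(|x'|^2+(1+|x_d|)^2\big)^{d/2}},\qquad
  \varphi_\rho(x)=\rho^{1-d/2}\varphi(x/\rho).
\]
The function $\varphi$ is even in $x_d$ and harmonic for $x_d\ne0$, so the field
$\operatorname{sign}(x_d)\nabla\varphi$ is divergence free in $\R^d$. Moreover
$|\nabla\varphi|$ is comparable to $(1+|x|)^{-d}$, and $\varphi_\rho\to0$ in
$L^2(\Omega)$. Take $\zeta\in C_c^\infty(\Omega)$ equal to one near $0$. Uniformly
in $\phi\in V$,
\[
  b(\zeta\varphi_\rho,\phi)
  =\int_\Omega(\epsilon-\operatorname{sign}x_d)\nabla\varphi_\rho\cdot\nabla\phi
  +o(1)\|\phi\|=o(1)\|\phi\|,
\]
by rescaling and dominated convergence. For $\phi\in V_0$ we have
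$a(\zeta\varphi_\rho,\phi)=b(\zeta\varphi_\rho,\epsilon\phi)$. Hence
$v_\rho:=P(\zeta\varphi_\rho)$ satisfies $\|v_\rho-\zeta\varphi_\rho\|\to0$, and
$Kv_\rho\to0$ by~\eqref{eq:K}. The other properties hold for $\zeta\varphi_\rho$,
and therefore for $v_\rho$.
\end{proof}

For a bounded open set $U$, let $G_Uf\in H^1_0(U)$ solve $LG_Uf=f$ in $U$, extended
by zero, and write $G=G_\Omega$. The kernel $G(x,y)$ differs from the positive
fundamental solution $\Phi(|x-y|)$ by a smooth function on $\Omega\times\Omega$.
For a Lipschitz function $g$ with compact support in $\Gamma$, let $\cE g\in\cH$
have trace $g$, and let
\[
  \cD g(y):=\int_\Gamma\partial_{\bn(x)}G(x,y)\,g(x)\,ds(x).
\]
For $f\in C_c^\infty(\Omega\setminus\Gamma)$ the function $Gf$ is smooth in
$\Omega$, so~\eqref{eq:K} and Green's formula give
$\int fK\cE g=b(\cE g,Gf)=\int f\epsilon\,\cE g+2\int_\Gamma g\,\partial_\bn Gf$.
Thus
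\begin{equation}\label{eq:layer}
  K\cE g=\epsilon\,\cE g+2\cD g\qquad\text{in }\Omega\setminus\Gamma.
\end{equation}

\begin{lemma}\label{lem:analytic}
If $K$ has finite rank, then $\Gamma$ is real analytic near one of its points.
\end{lemma}

\begin{proof}
Let $Z\Subset\Omega$ be an open cylinder in which $\Gamma$ is a graph, and let
$\Sigma\subset\Gamma\cap Z$ be compact with nonempty relative interior. Since the
rank is finite, there is a Lipschitz $g\ne0$ supported in $\Sigma$ with
$K\cE g=0$. The function $w=\cD g$ is a solution, hence analytic, in the connected
set $Z\setminus\Sigma$. By~\eqref{eq:layer} it equals $-\frac12\epsilon\,\cE g$ off
$\Gamma$. So $w$ is not identically zero in $Z\setminus\Sigma$, but vanishes on
$\Gamma':=(\Gamma\cap Z)\setminus\Sigma$.

Let $j\ge1$ be the least order of a derivative of $w$ that does not vanish
identically on $\Gamma'$. Some derivative of order $j-1$ vanishes on $\Gamma'$ and
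has nonzero gradient at a point of $\Gamma'$. Near this point $\Gamma$ lies in an
analytic hypersurface, and coincides with it by invariance of domain.
\end{proof}

The next lemma is the place where the case $d=2$, $k=0$ fails.

\begin{lemma}\label{lem:curved}
Let $\Gamma$ be $C^\infty$ near a point at which its second fundamental form is
not zero. Then the range of $K$ is not closed, and $s_m(K)\ge cm^{-C}$ for all
$m\ge1$, with constants $c,C>0$.
\end{lemma}

\begin{proof}
Let $\Gamma_0$ be a smooth coordinate patch around this point. By~\eqref{eq:layer}
and the jump relations, the trace of $K\cE g$ on $\Gamma_0$ is $\cA g$ for
$g\in C_c^\infty(\Gamma_0)$, where $\cA$ has the kernel
$2\partial_{\bn(x)}G(x,y)$. This double layer operator is a classical
pseudodifferential operator of order at most $-1$, see~\cite{HW}.

Its kernel is not smooth. Indeed, let $x$ be the given point, and let $y$ leave $x$
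along a smooth curve in $\Gamma_0$ with nonzero normal curvature, parametrized by
$r=|x-y|\ge0$. Then $\bn(x)\cdot(x-y)=r^2c(r)$ with $c$ smooth and $c(0)\ne0$. Up
to a smooth function, the kernel is $2c(r)\,r\Phi'(r)$. For $d\ge3$ this is
unbounded. For $d=2$ it is not of class $C^2$, because
$-2\pi r\Phi'(r)=1+\frac12k^2r^2\log r+O(r^2)$.

The symbol of $\cA$ therefore has a first homogeneous term $p$ that is not
identically zero, of degree $-j\le-1$. We complexify the spaces, work in local
coordinates, and fix $\xi\ne0$ with $p(\cdot,\xi)\not\equiv0$. Put
$e_\lambda=e^{i\lambda x\cdot\xi}$. Uniformly for $\chi$ in bounded subsets of
$C_c^\infty(\Gamma_0)$, we claim that as $\lambda\to\infty$
\begin{equation}\label{eq:packet}
  K\cE(\chi e_\lambda)=\lambda^{-j}\cE(\chi_\lambda e_\lambda)+O(\lambda^{-\infty}),
  \qquad
  \chi_\lambda=p(\cdot,\xi)\chi+O(\lambda^{-1})\ \text{ in }C_c^\infty(\Gamma_0).
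\end{equation}
To see this, let $\zeta\in C_c^\infty(\Omega)$ be one near the support of $\chi$,
with $\Gamma\cap\operatorname{supp}\zeta\subset\Gamma_0$. For $g=\chi e_\lambda$,
formula~\eqref{eq:layer} gives $K\cE g=\cE(\zeta\cA g)+2P((1-\zeta)\cD g)$. The
symbol expansion applies to the first term. The second is an oscillatory integral
with a smooth $V$-valued amplitude, so it decays faster than any power of
$\lambda$.

Now fix a real $\chi$ with $\gamma:=\int p(x,\xi)\chi^2dx\ne0$, and let
$v_\lambda=\cE(\chi e_\lambda)$. For $g$ supported in a fixed compact subset of
$\Gamma_0$ we have $c\|g\|_{L^2}\le\|\cE g\|\le C\|g\|_{H^{1/2}}$.
Applying~\eqref{eq:packet} once and twice, we get for large $\lambda$
\[
  \|Kv_\lambda\|\ge c\lambda^{-j},\qquad \|K^2v_\lambda\|\le C\lambda^{1/2-2j}.
\]
As $j\ge1$, the self-adjoint operator $K$ is not bounded below on its range, and
so the range is not closed.

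Finally let $\lambda_l=l\Lambda$ for $1\le l\le m$. Consider the matrix with
entries
\[
  \int\lambda_l^{\,j}\,(Kv_{\lambda_l})|_{\Gamma_0}\;\chi\,\overline{e_{\lambda_{l'}}}\,dx
  =\int\chi_{\lambda_l}\,\chi\,e_{\lambda_l-\lambda_{l'}}\,dx.
\]
The diagonal entries are $\gamma+O(\Lambda^{-1})$, and the others are
$O(\Lambda^{-2}|l-l'|^{-2})$. For a large $\Lambda$ independent of $m$, all its
singular values are thus at least $|\gamma|/2$. The matrix has the form $YKX$ with
$\|X\|\le Cm^{j+1}$ and $\|Y\|\le Cm^{1/2}$. Hence $s_m(K)\ge cm^{-j-3/2}$.
\end{proof}

We turn to an interface that contains a flat piece. There the symbol vanishes to
all orders, and the asymmetry has to be found elsewhere. Let $\sigma$ be the
reflection in $\Pi=\{x_d=0\}$, and let $B_0\subset\Omega$ be a ball centered on
$\Pi$ whose upper half lies in $\Omega_1$ and whose lower half lies in $\Omega_2$.
Let $D$ be the component of $\Omega_1\cap\sigma\Omega_2$ containing the upper half
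of $B_0$. Since $\Omega_1\cap\sigma\Omega_2$ does not meet $\Pi$, we have
$D\subset\{x_d>0\}$. For $v\in V$ we put
\[
  Rv:=(v-v\circ\sigma)|_D.
\]
We use the following propagation of smallness~\cite[Section 5]{ARRV}. If $U$ is a
bounded connected open set, $B'\subset U$ is a ball and $U'\Subset U$, then every
solution in $U$ satisfies
\begin{equation}\label{eq:small}
  \|w\|_{L^2(U')}\le C\|w\|_{L^2(B')}^{\beta}\|w\|_{L^2(U)}^{1-\beta}.
\end{equation}
Here $C$ and $\beta\in(0,1)$ depend only on the three sets and on an upper bound
for $k$.

\begin{lemma}\label{lem:cauchy}
For every ball $B\Subset D$ there are $C$ and $\beta\in(0,1)$ with the following
property. If $v\in V$, $h\in\cH$ and $f\in L^2(D)$ satisfy
\[
  b(v,\phi)=\int_Df\,R\phi+a(h,\phi)\qquad\text{for all }\phi\in V,
\]
then $\|Rv\|_{L^2(B)}\le C\|h\|^\beta(\|h\|+\|v\|)^{1-\beta}$. In particular,
\begin{equation}\label{eq:holder}
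  \|Rv\|_{L^2(B)}\le C\|Kv\|^\beta\|v\|^{1-\beta}\qquad\text{for all }v\in\cH.
\end{equation}
\end{lemma}

\begin{proof}
The function $w=Rv$ has zero trace on $\Pi\cap B_0$. We extend it by zero to the
lower half of $B_0$. For $\psi\in C_c^\infty(D\cup B_0)$, the function
$\phi(x)=\psi(x',|x_d|)$ belongs to $V$ and satisfies $R\phi=0$. Therefore
\[
  \int_{D\cup B_0}\nabla w\cdot\nabla\psi+k^2w\psi=b(v,\phi)=a(h,\phi).
\]
If $\psi$ is supported in $D$, then $\phi\in V_0$ and the right side vanishes. So
$w$ is a solution in $D$. The identity also shows that
$\|Lw\|_{H^{-1}(B_0)}\le C\|h\|$. Let $w_0\in H^1_0(B_0)$ solve $Lw_0=Lw$, so that
$\|w_0\|_{H^1}\le C\|h\|$. Then $w-w_0$ is a solution in $B_0$, of norm at most
$C\|h\|$ on the lower half. By~\eqref{eq:small} in $B_0$, a bound of the claimed
form holds on a ball in the upper half. A second application of~\eqref{eq:small},
to $w$ in $D$, carries it to $B$. For~\eqref{eq:holder} take $f=0$ and $h=Kv$.
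\end{proof}

Exchanging the names of $\Omega_1$ and $\Omega_2$ and reversing the $x_d$ axis
replaces $K$ by $-K$ and $D$ by $\sigma D$. We are therefore free to make this
exchange.

\begin{lemma}\label{lem:geometry}
Suppose that the decomposition is not mirror symmetric. Up to this exchange, there
are a point $z\in\partial D\setminus\Pi$ at which $D$ has density $\frac12$, and a
unit vector $\be$, such that for all small $\rho>0$
\begin{equation}\label{eq:balls}
  B(z+\rho\be,\rho/2)\subset D,\qquad
  B(z-2\rho\be,\rho/2)\cap\overline{\Omega_1}=\emptyset,
\end{equation}
and such that one of the following holds:
\begin{enumerate}
\item[(a)] $z\in\Gamma$, and $\Gamma$ has a tangent plane at $z$;
\item[(b)] $z\in\partial\Omega\setminus\overline\Gamma$ and $\sigma z\in\Omega_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=(\Omega\cup\sigma\Omega)\cap\{x_d>0\}$, and suppose first that
$\partial D\cap W=\emptyset$. Then
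$U=D\cup\sigma D\cup(\Omega\cap\Pi\cap\partial D)$ is relatively closed in
$\Omega$. It is also open. Indeed, the upper half of a small ball centered at a
point of $\Omega\cap\Pi\cap\partial D$ meets $D$ and misses $\partial D$, so it lies
in $D$. Hence $U=\Omega$ and the decomposition is mirror symmetric, contrary to our
assumption.

There is thus a ball $B'\subset W$ centered on $\partial D$. We have
$\partial D\subset\partial\Omega_1\cup\sigma\partial\Omega_2$, and $\Omega_1$,
$\sigma\Omega_2$ are Lipschitz sets containing $D$. So $D$ has finite perimeter,
and both $B'\cap D$ and $B'\setminus D$ have positive volume. By the relative
isoperimetric inequality and De Giorgi's structure theorem~\cite[Chapter 5]{EG},
the points of $\partial D\cap B'$ where $D$ has density $\frac12$ have positive
$(d-1)$-dimensional measure.

We remove two null sets from these points. The first consists of the points of
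$\partial\Omega_1$ or $\sigma\partial\Omega_2$ at which that boundary has no tangent
plane. The second is $\overline\Gamma\cap\partial\Omega$ together with its
reflection. It is null because $\overline\Gamma\cap\partial\Omega$ lies on the
boundaries of three disjoint Lipschitz open sets, each of which has density
$\frac12$ at almost all of its boundary points. Let $z$ be a remaining point.

Each of $\Omega_1$ and $\sigma\Omega_2$ either contains $z$ or has a tangent
half-space at $z$, and they do not both contain $z$. If there are two half-spaces,
they coincide, since $D$ has density $\frac12$. Let $\be$ be the inner normal of
the half-space. For small $\rho$, the first ball in~\eqref{eq:balls} lies in
$\Omega_1\cap\sigma\Omega_2$. As $(\Omega_1\cap\sigma\Omega_2)\setminus D$ has
density zero at $z$, the ball meets $D$, and so lies in $D$.

If $z\in\Gamma$ or $\sigma z\in\Gamma$, we have (a) up to the exchange. Otherwise
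$z\in\Omega_1\cup\partial\Omega$ and $\sigma z\in\Omega_2\cup\partial\Omega$. At
least one of these two points is on $\partial\Omega$ because $z\in\partial D$, and
at most one because $z\in W$. This is (b) up to the exchange. In both cases
$z\in\partial\Omega_1$, which gives the second part of~\eqref{eq:balls}.
\end{proof}

We probe $z$ with sources $f\in L^2(D)$, extended by zero. Define
\[
  h_f:=PG(f-f\circ\sigma)\in\cH,\qquad
  v_f:=G_{\Omega_1}f+G_{\Omega_2}(f\circ\sigma)\in V_0.
\]
Both have norm at most $C\|f\|_{L^2}$, and
$Rv_f=G_{\Omega_1}f-G_{\sigma\Omega_2}f$ on $D$. Since
$G(f-f\circ\sigma)=h_f+\epsilon v_f$ and $a(\epsilon v_f,\phi)=b(v_f,\phi)$, we
obtain
\begin{align}
  a(h_f,v)&=\int_Df\,Rv&&\text{for all }v\in\cH,\label{eq:hf}\\
  b(v_f,\phi)&=\int_Df\,R\phi-a(h_f,\phi)&&\text{for all }\phi\in V.\label{eq:vf}
\end{align}

\begin{lemma}\label{lem:range}
If $\Gamma$ contains a flat piece and the decomposition is not mirror symmetric,
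then the range of $K$ is not closed.
\end{lemma}

\begin{proof}
Suppose that it is closed, so that $\operatorname{dist}(v,\ker K)\le C\|Kv\|$ for
$v\in\cH$. By~\eqref{eq:holder}, $R$ vanishes on $\ker K$. Let $z$ be given by
Lemma~\ref{lem:geometry}.

In case (a), the functions $v_\rho$ of Lemma~\ref{lem:weyl} satisfy
\[
  \|\nabla v_\rho\|_{L^2(D)}
  \le\|\nabla Rv_\rho\|_{L^2(D)}+\|\nabla v_\rho\|_{L^2(\sigma D)}
  \le C\|Kv_\rho\|+\|\nabla v_\rho\|_{L^2(\sigma D)}.
\]
The right side tends to zero because $z\notin\overline{\sigma D}$. The left side
does not, because $D$ has density $\frac12$ at $z$. This is a contradiction.

In case (b), let $x=z+\rho\be$. By the mean value property there is a function $f$,
radial about $x$ and supported in $B(x,\rho/4)$, with $\int fw=w(x)$ for all
solutions $w$ in this ball. Its potential $\Phi*f$ equals $\Phi(|\cdot-x|)$ outside
the ball. Let $w_x$ and $w_x'$ be the solutions in $\Omega_1$ and in
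$\sigma\Omega_2$ with boundary values $\Phi(|\cdot-x|)$. Then $Rv_f=w_x'-w_x$.

By~\eqref{eq:hf}, $h_f$ is orthogonal to $\ker K$. Hence $h_f=Kv$ for some
$v\in\cH$ with $\|v\|\le C\|h_f\|$. By~\eqref{eq:K} and~\eqref{eq:vf},
Lemma~\ref{lem:cauchy} applies to $v_f+v$ with $h=0$, and gives $R(v_f+v)=0$.
Consequently
\begin{equation}\label{eq:probe}
  w_x(x)-w_x'(x)=Rv(x)=a(h_f,v)\le C\|h_f\|^2,
\end{equation}
with $C$ independent of $\rho$.

Now let $\rho\to0$. For every $h\in\cH$, the function $|h|$, extended by zero
outside $\Omega$, is subharmonic in $\R^d\setminus\overline\Gamma$. This open set
contains $z$ and $\sigma z$. Therefore
$\|h_f\|=\sup_{h\in\cH,\|h\|=1}|h(x)-h(\sigma x)|$ stays bounded. So does
$w_x'(x)$, by the maximum principle, since $z\in\sigma\Omega_2$. On the other hand,
the boundary values of $w_x$ are positive, and for every $M$ they exceed $M$ on a
fixed neighborhood of $z$ once $\rho$ is small. Since $z$ is a regular boundary
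point of the Lipschitz set $\Omega_1$, comparison gives $w_x(x)\to\infty$. This
contradicts~\eqref{eq:probe}.
\end{proof}

To obtain a quantitative bound, we replace the point source by a large space of
multipoles.

\begin{lemma}\label{lem:multipole}
Under the assumptions of Lemma~\ref{lem:range}, there is a constant $C$ such that
$s_m(K)\ge\exp(-Cm^{1/(d-1)})$ for all $m\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sources.} With $z$ and $\be$ from Lemma~\ref{lem:geometry}, let
\[
  x_0=z+\rho\be,\qquad r=|x-x_0|,\qquad B=B(x_0,\rho/4),\qquad
  B_1=B(x_0-3\rho\be,\rho/2).
\]
The small number $\rho$ will be fixed below. Constants $c,C$ may depend on $\rho$,
but not on the large integer $N$. Let $\cM_N$ be the space of the functions
\[
  \Psi=\sum_{N\le l<3N}\Phi_l(r)\,Y_l,\qquad
  \Phi_l(r)=r^{1-d/2}\,\mathsf K_{l+d/2-1}(kr),
\]
where $Y_l$ is a spherical harmonic of degree $l$ about $x_0$ and $\mathsf K_\mu$ is
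the modified Bessel function. For $k=0$ take $\Phi_l=r^{2-d-l}$. These functions
are solutions for $r>0$. From
$-t\mathsf K_\mu'=\mu\mathsf K_\mu+t\mathsf K_{\mu-1}$ and
$0<\mathsf K_{\mu-1}\le\mathsf K_\mu$ we get
$l\le-r\Phi_l'/\Phi_l\le l+d-2+kr$. For $N\ge d+k$, the quadratic mean $M(r)$ of
$\Psi\ne0$ on the sphere of radius $r$ therefore satisfies
\begin{equation}\label{eq:growth}
  (r/s)^{4N}\le M(s)/M(r)\le(r/s)^N,\qquad 0<r<s\le1.
\end{equation}
We normalize $\Psi$ by $M(\rho)=1$. Let $\eta$ be a smooth radial function, equal
to one for $\rho/4\le r\le\sqrt\rho$ and supported in $\rho/8\le r\le2\sqrt\rho$.
Write $L(\eta\Psi)=f+q$, where $f$ is supported in $\overline B$ and $q$ in
$\sqrt\rho\le r\le2\sqrt\rho$. Then
\begin{equation}\label{eq:sizes}
  \|f\|_{L^2}\le CA^N,\qquad \|q\|_{L^2}\le C(2\sqrt\rho)^N,\qquad
  \|\Psi\|_{L^2(B_1)}\ge cA^{-N},
\end{equation}
where $A>1$ depends only on $d$. The first two bounds follow
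from~\eqref{eq:growth} and Caccioppoli's inequality. For the third,
use~\eqref{eq:growth} and apply~\eqref{eq:small} with $U=\{\rho<r<5\rho\}$,
$U'=\{2\rho<r<3\rho\}$ and $B'=B_1$. After scaling by $\rho$ these sets are fixed
and $k$ becomes $k\rho\le1$, so the exponent does not depend on $\rho$.

We claim that, for large $N$, there is a subspace $\cM_N'\subset\cM_N$ of dimension
at least $cN^{d-1}$ such that
\begin{equation}\label{eq:claim}
  h_f\ne0\quad\text{and}\quad\|h_f\|\ge e^{-CN}\|f\|_{L^2}
  \qquad\text{for all }\Psi\in\cM_N'\setminus\{0\}.
\end{equation}

\emph{Step 2: proof of~\eqref{eq:claim} in case (a).} Fix $r_0\le1$ with
$B(z,2r_0)\subset\Omega\cap\{x_d>0\}$, and then $\rho$ so small that
$8A^2\sqrt\rho\le r_0$. The function $w=G(f\circ\sigma)$ is a solution in
$B(x_0,r_0)$ and depends linearly on $\Psi$. Let $\cM_N'$ consist of those $\Psi$
for which the spherical harmonic expansion of $w$ about $x_0$ has no terms of
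degree below $N$. The dimension of the space of harmonics of degree $l$ is
nondecreasing in $l$ and at least $cl^{d-2}$. Hence $\dim\cM_N'\ge cN^{d-1}$.

The radial factor of a regular solution of degree $l$ is $r^l$ times a positive
nondecreasing function. For $\Psi\in\cM_N'$ it follows that
\[
  \|w\|_{L^2(B(x_0,4\sqrt\rho))}\le(4\sqrt\rho/r_0)^N\|w\|_{L^2(B(x_0,r_0))}
  \le C(2A)^{-N}.
\]
Let $\zeta$ be smooth, equal to one on $B(x_0,2\sqrt\rho)$ and supported in
$B(x_0,3\sqrt\rho)$. Caccioppoli's inequality gives $\|\zeta w\|\le C(2A)^{-N}$. We
have $h_f=P(\eta\Psi-Gq-w)$, and $P$ depends only on the trace. Thus
\[
  P(\zeta h_f)=P(\eta\Psi)-P(\zeta Gq)-P(\zeta w).
\]
On $B_1\subset\Omega_2$ we have $P(\eta\Psi)=\Psi-G_{\Omega_2}q$, because $f$
vanishes in $\Omega_2$. Therefore
\[
  cA^{-N}\le\|\Psi\|_{L^2(B_1)}
  \le C\big(\|h_f\|+\|q\|_{L^2}+\|\zeta w\|\big)\le C\|h_f\|+C(2A)^{-N}.
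\]
For large $N$ this gives $\|h_f\|\ge cA^{-N}$, and~\eqref{eq:claim} follows
from~\eqref{eq:sizes}.

\emph{Step 3: proof of~\eqref{eq:claim} in case (b).} Take $\cM_N'=\cM_N$, and fix
$\rho$ so small that $\operatorname{supp}\eta\subset\sigma\Omega_2$ and
$4A^3\sqrt\rho\le1$. Let now $w=\eta\Psi-G_{\Omega_1}(f+q)\in H^1(\R^d)$. This
function is supported in a fixed bounded set, equals $\Psi$ on $B_1$, and is a
solution in $\Omega_1$. Since $\eta\Psi-w\in H^1_0(\Omega_1)$,
\[
  \int(f+q)w=\int\nabla(\eta\Psi)\cdot\nabla w+k^2\eta\Psi w
  =\int|\nabla w|^2+k^2w^2\ge c\|w\|_{L^2}^2,
\]
where the integrals are over $\R^d$. By Young's inequality and~\eqref{eq:sizes},
$\int fw\ge cA^{-2N}-C\|q\|_{L^2}^2$. Moreover
$G_{\sigma\Omega_2}(f+q)=\eta\Psi$, so that
$Rv_f=-w-G_{\Omega_1}q+G_{\sigma\Omega_2}q$ on $D$. For large $N$ we obtain
\[
  -\int f\,Rv_f\ge cA^{-2N}-C\|q\|_{L^2}\big(\|q\|_{L^2}+\|f\|_{L^2}\big)
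  \ge\frac c2A^{-2N}.
\]
In particular $f\ne0$. By~\eqref{eq:vf} and Lemma~\ref{lem:cauchy} with $h=-h_f$,
the left side is at most $C\|f\|_{L^2}^2\,(\|h_f\|/\|f\|_{L^2})^\beta$. Together
with~\eqref{eq:sizes}, this gives~\eqref{eq:claim}.

\emph{Step 4: conclusion.} By~\eqref{eq:hf} and~\eqref{eq:holder},
\[
  \|h_f\|^2=\int_Bf\,Rh_f\le C\|f\|_{L^2}\|Kh_f\|^\beta\|h_f\|^{1-\beta}.
\]
With~\eqref{eq:claim}, we get $\|Kh\|\ge e^{-CN}\|h\|$ on a subspace of $\cH$ of
dimension at least $cN^{d-1}$. If $m\le cN^{d-1}$, every operator of rank below $m$
vanishes on a unit vector of this subspace. Hence $s_m(K)\ge e^{-CN}$. It remains
to take for $N$ a large multiple of $\lceil m^{1/(d-1)}\rceil$.
\end{proof}

A connected smooth piece of $\Gamma$ on which the second fundamental form vanishes
is flat. Lemmas~\ref{lem:curved}, \ref{lem:range} and~\ref{lem:multipole} therefore
combine as follows.

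\begin{proposition}\label{prop}
Let $\Gamma$ be $C^\infty$ near at least one point, and let the decomposition not
be mirror symmetric. Then the range of $K$ is not closed, so $0$ is an accumulation
point of its spectrum. Moreover $s_m(K)\ge\exp(-Cm^{1/(d-1)})$ for all $m\ge1$.
\end{proposition}

We can now prove the results on the two methods. In each of them, $T$ is either
$T_{\rm DN}$ or $T_{\rm NN}$.

\begin{theorem}\label{thm:1}
For Problem~\eqref{eq:opt} in dimension $d\ge2$ and any Lipschitz decomposition as
in Section~\ref{sec:2}, the following are equivalent.
\begin{enumerate}
\item[(i)] The decomposition is mirror symmetric.
\item[(ii)] For some $\theta\in\R$ the method converges in two iterations, that is,
$I-\theta T=0$.
\item[(iii)] For some $\theta\in\R$ and some $F$ of finite rank, $I-\theta T+F$ is
nilpotent.
\end{enumerate}
The parameter is then $\theta=\frac12$ for the DN method and $\theta=\frac14$ for
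the NN method.
\end{theorem}

\begin{proof}
We saw in Section~\ref{sec:2} that (i) implies (ii), and (ii) implies (iii). If
(iii) holds, a power of $I-\theta T$ has finite rank. Being self-adjoint,
$I-\theta T$ then has finite rank itself. By~\eqref{eq:T}, so has $(1-2\theta)I-K$
for the DN method, or $(1-4\theta)I-K^2$ for the NN method. Lemma~\ref{lem:weyl}
forces the coefficient of $I$ to vanish. Hence $K$ has finite rank, and in
particular closed range. By Lemma~\ref{lem:analytic}, $\Gamma$ is smooth near some
point. Proposition~\ref{prop} now gives (i).
\end{proof}

\begin{remark}
Different parameters on different interfaces do not change the conclusion. Let
$\theta$ be a Lipschitz function on $\overline\Omega$, acting on $\cH$ by
$v\mapsto P(\theta v)$. In Lemma~\ref{lem:weyl} we have
$\|(\theta-\theta(z))v_\rho\|\to0$. So $1-2\theta(z)$ for the DN method, or
$1-4\theta(z)$ for the NN method, lies in the spectrum of $I-\theta T+F$ for almost
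every $z\in\Gamma$. Nilpotency thus forces $\theta$ to be constant on $\Gamma$.
\end{remark}

\begin{theorem}\label{thm:2}
Let $\Gamma$ be $C^\infty$ near at least one point, and let the decomposition not
be mirror symmetric. Then $T$ has infinite spectrum, and the following hold.
\begin{enumerate}
\item[(i)] For all $n$, all $\theta_1,\dots,\theta_n$ and all $F_1,\dots,F_n$ of
finite rank,
\[
  (I-\theta_nT+F_n)\cdots(I-\theta_1T+F_1)\ne0.
\]
\item[(ii)] For each $F$ of finite rank there is a dense $G_\delta$ set of targets
$\hat y\in L^2(\Omega)$ for which no Krylov method with the preconditioned operator
$T+F$, started from zero interface values, reaches the exact solution in finitely
many steps.
\end{enumerate}
\end{theorem}

\begin{proof}
The spectrum is infinite by Proposition~\ref{prop} and~\eqref{eq:T}. Hence $p(T)$
has infinite rank for every polynomial $p\ne0$. The product in (i) differs from
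such an operator by one of finite rank, which proves (i). For the same reason,
$p(T+F)\ne0$ for every $p\ne0$.

In (ii) the initial error is $e=k^2PG\hat y$, and the error after $n$ steps is
$p(T+F)e$ for a polynomial of degree at most $n$ with $p(0)=1$. It can vanish only
if the Gram determinant $\Delta_n(e)$ of $e,(T+F)e,\dots,(T+F)^ne$ is zero. By
Kaplansky's lemma~\cite{Ka}, if every vector is annihilated by some nonzero
polynomial of degree at most $n$ in a given operator, then one such polynomial
annihilates all vectors. So $\Delta_n$ does not vanish identically on $\cH$. The map
$\hat y\mapsto e$ is bounded and has dense range. Therefore $\Delta_n(e)$ is a
nonzero continuous polynomial in $\hat y$, and its zero set is closed and nowhere
dense. Baire's theorem gives (ii).
\end{proof}

\begin{theorem}\label{thm:3}
Under the assumptions of Theorem~\ref{thm:2}, there is a constant $C$, depending
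only on the decomposition and on $\nu$, such that
\[
  \|I-\theta T+F\|\ge\exp\big(-Cm^{1/(d-1)}\big)
\]
for all $\theta\in\R$, all $m\ge1$ and all $F$ of rank at most $m$. The same bound
holds for the spectral radius of the two-level operator $(I-Q)(I-\theta T)$, where
$Q$ is the Galerkin projection onto any subspace of $\cH$ of dimension at most $m$.
\end{theorem}

\begin{proof}
Let $E=I-\theta T$. For the DN method, $(I-K)E=\tau I-K$ with $\tau=1-2\theta$. We
have $s_m(\tau I-K)\ge|\tau|$ by Lemma~\ref{lem:weyl}, and
$s_m(\tau I-K)\ge s_m(K)-|\tau|$ by the triangle inequality. Since $\|I-K\|\le2$,
it follows that $s_m(E)\ge\frac14s_m(K)$. For the NN method, the same argument with
$K^2$ gives $s_m(E)\ge\frac12s_m(K^2)=\frac12s_m(K)^2$. The first claim follows from
$\|E+F\|\ge s_{m+1}(E)$ and Proposition~\ref{prop}.

The spectral radius of $(I-Q)E$ is the norm of the self-adjoint operator
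$(I-Q)E(I-Q)$. This operator differs from $E$ by one of rank at most $2m$, so its
norm is at least $s_{2m+1}(E)$.
\end{proof}

\section{Examples}\label{sec:4}

We give three examples that can be computed in closed form. The first shows that
the exponent in Theorem~\ref{thm:3} is sharp. Cut $\Omega=(0,1)^d$ at
$x_1=\alpha\ne\frac12$, which for $d=2$ is the setting of~\cite{GL}. On the sine
mode with index $\mathbf j\in\{1,2,\dots\}^{d-1}$, put
$\mu=(k^2+\pi^2|\mathbf j|^2)^{1/2}$. The corresponding eigenvalue of $K$ is
\[
  \frac{\coth(\mu\alpha)-\coth(\mu(1-\alpha))}{\coth(\mu\alpha)+\coth(\mu(1-\alpha))}
  =\frac{\sinh(\mu(1-2\alpha))}{\sinh\mu},
\]
and its modulus is at most $e^{-2\mu\min(\alpha,1-\alpha)}$. Take the $m$ lowest
modes as coarse space, with $\theta=\frac12$ for the DN method or $\theta=\frac14$
for the NN method. The contraction factor is then at most
$C\exp(-cm^{1/(d-1)})$.

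The second example shows why we study the range of $K$ rather than its kernel. Let
$\Omega=(0,4)\times(0,1)$ and $\Omega_1=(1,3)\times(0,1)$, which gives three strips.
Every error that is odd about $x_1=2$ lies in $\ker K$. With the parameters above,
an infinite-dimensional space of interface errors is thus removed in a single
iteration. On the even modes the eigenvalues of $K$ are $-1/\cosh(2\mu)$. They
accumulate at zero, as Proposition~\ref{prop} requires.

The third example concerns the assumptions on the equation. Cut the annulus
$e^{-\ell}<|x|<e^\ell$ in $\R^2$ along the unit circle. For $k=0$, inversion in this
circle gives $K=0$, so Remark~\ref{rem:poisson} does not extend to $d=2$. For the
control problem, the same effect occurs with a variable conductivity. Let
$s=\log|x|$ and $\kappa=\omega(s)^2$, where
\[
  \nu\,\omega\,\omega''=-e^{2s},\qquad \omega(0)=1,\qquad \omega'(0)=0,
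\]
and let $\ell$ be so small that $\omega>0$ on $[-\ell,\ell]$. Then
$-\nu\operatorname{div}(\kappa\nabla y)+y=0$ holds exactly when $\omega y$ is
harmonic, and $y$ and $\omega y$ have the same Cauchy data on the unit circle. Again
$K=0$, although the decomposition is not mirror symmetric. The assumption of
constant conductivity therefore cannot simply be dropped.

In summary, the two-iteration convergence found in~\cite{GL} for asymmetric
subdomains is special to one dimension. For constant conductivity, $d\ge2$ and the
decompositions of Section~\ref{sec:2}, mirror symmetry is necessary as well as
sufficient. If symmetry fails and the interface is smooth near one point, then
acceleration does not give a direct solver, and a contraction factor $\delta\to0$
requires a coarse space of dimension at least $c\,(\log\frac1\delta)^{d-1}$. We do
not know whether the smooth point can be dispensed with in Theorems~\ref{thm:2}
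and~\ref{thm:3}, as it can in Theorem~\ref{thm:1}.

\end{document}
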